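# A Mutual Fund Theorem for Log-Concave Markets When the Risk Spectrum Is Unknown

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a normal market with short sales, two funds span the optimal portfolios of all investors who minimize a robust spectral risk measure. We prove an approximate counterpart for every market whose returns have a log-concave density. We assume that short sales are allowed and that the constraints involve only the mean, a cap on the variance and $m$ linear exposures. For risk spectra that are constant on the two tails of length $\alpha$, we show that $m^2\exp(C\log^4(1/\alpha))\,\varepsilon^{-C}$ funds serve all ambiguity sets at once, with relative error $\varepsilon$ in the excess of risk over expected loss. Here $C$ is an absolute constant. The bound does not depend on the number of assets or on the number of breakpoints of the spectra. For spectra in a bounded subset of $\mathcal L^q$, $q>1$, a number of funds quasi-polynomial in $1/\varepsilon$ gives an error of $\varepsilon$ standard deviations. Conversely, some log-concave markets require $c\varepsilon^{-1/6}$ funds, and some require $\exp(c\varepsilon^{-1/7})$ when short sales are forbidden. The upper bounds are existence results, and the funds depend on the true return distribution.

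**Keywords:** robust spectral risk measure, fund separation, log-concave distribution, stochastic localization, dimension-free error bound

## 1 Introduction

A spectral risk measure (SRM), introduced by Acerbi [1], averages the quantiles of a loss against a non-decreasing weight called the risk spectrum. By Kusuoka's theorem [2], suprema of SRMs represent the law invariant coherent risk measures. An investor's spectrum is rarely known exactly. Following the preference robust approach of Armbruster and Delage [3] and Delage and Li [4], Wang and Xu [5] minimize the worst SRM over an ambiguity set of spectra. They approximate the spectra by step-like functions and examine how the optimal portfolio moves as the set grows.

The market in their experiments is normal. Under a normal law, the ambiguity set enters the objective through a single number, the coefficient of the standard deviation. Incomplete information then matters little to a fund manager: with short sales, two funds serve every client, as in Tobin [6]. This leads to a basic question about other markets. In how many directions of the portfolio space can the unknown spectrum move the optimal decision?

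The known exact answers need special structure. Cass and Stiglitz [7] restrict the preferences. Ross [8] characterizes the distributions that admit separation through exact conditional mean identities. Chamberlain [9] and Owen and Rabinovitch [10] treat elliptical laws, and Framstad [11] treats laws obtained from elliptical ones by selection. Arvanitis et al. [12] develop statistical tests of whether a given set of assets suffices for all risk averse investors.

Without such structure, one can round bounded step-like spectra and keep an optimal portfolio for each rounded spectrum. The size of this list is independent of the number of assets, but exponential in a power of the inverse accuracy. We know of no earlier subexponential bound of this kind for general log-concave returns, which may be skewed and nonlinearly dependent.

This paper makes three contributions.

First, we prove a structural property of log-concave vectors (Theorem 3.1). Given any $k$ linear functionals, one can enlarge their span, to a dimension nearly linear in $k$, so that every functional uncorrelated with the enlarged span is almost independent of any two functionals in the original span.

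Second, we derive a mutual fund theorem for log-concave markets with short sales and $m$ linear exposure constraints (Theorems 4.1 and 4.2). There is a subspace of dimension $m^2\exp(C\log^4(1/\alpha))\varepsilon^{-C}$ with the following property. Every portfolio is either within relative tracking error $\varepsilon$ of the subspace, or strictly dominated by a member of it in conditional value at risk (CVaR) at all levels in $[\alpha,1-\alpha]$. Taking $\alpha$ to be a power of $\varepsilon$ gives a quasi-polynomial bound for spectra bounded in $\mathcal L^q$, $q>1$.

Third, we show that a power of $1/\varepsilon$ is necessary (Theorem 5.1). We also show that short sales are essential: in the long-only model used in [5], log-concave markets can require exponentially many funds (Theorem 5.2).

The proofs borrow several ideas. The maximal inequality in Section 3 follows the argument of Eldan and Lehec [13], which rests on Eldan's stochastic localization [14]. The alternative between geometric decay and truncation in Section 4 resembles Widman's hole-filling technique [15] and Servedio's critical index argument [16] for independent variables.

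Section 2 describes the model and Section 3 constructs the subspaces from which the funds are built. Section 4 proves the error bounds and Section 5 the lower bounds.

## 2 Problem setup

The letters $C$ and $c$ denote positive absolute constants that may change from line to line. We always take $\alpha\in(0,1/4]$, so constant factors can be absorbed into powers of $\alpha$. We write $|\cdot|$ for the Euclidean norm and $\Pi_U$ for the orthogonal projection onto a subspace $U$.

### 2.1 Robust spectral portfolio selection

Let $\mathfrak S$ be the set of non-negative, non-decreasing, right-continuous functions on $[0,1)$ with integral one. For a loss $Y$ with quantile function $F_Y^{\leftarrow}$ and a nonempty set $\mathfrak A\subset\mathfrak S$, define
$$M_\sigma(Y):=\int_0^1F_Y^{\leftarrow}(t)\sigma(t)\,dt,\qquad \rho_{\mathfrak A}(Y):=\sup_{\sigma\in\mathfrak A}M_\sigma(Y).$$
We use the formula of Rockafellar and Uryasev [17] in the form
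$$T_\beta(Y):=(1-\beta)\mathrm{CVaR}_\beta(Y)=\int_\beta^1F_Y^{\leftarrow}(t)\,dt=\min_{t\in\mathbb R}\{(1-\beta)t+\mathbb E(Y-t)_+\},\tag{2.1}$$
where the minimum is attained at the $\beta$-quantile. If $\mathbb EY=0$ and $\sigma$ is bounded and non-decreasing, then Fubini's theorem gives
$$\int_0^1F_Y^{\leftarrow}(t)\sigma(t)\,dt=\int_{(0,1)}T_\beta(Y)\,d\sigma(\beta).\tag{2.2}$$

Let $\mathfrak S_\alpha$ consist of the spectra that are constant on $[0,\alpha)$ and on $(1-\alpha,1)$. It contains all step-like spectra with breakpoints in $[\alpha,1-\alpha]$, whatever their number.

Let $\xi\in\mathbb R^n$ be the return vector, with mean $\mu$ and covariance matrix $\Sigma$. A portfolio $z\in\mathbb R^n$ has loss $f(z):=-z^T\xi$ and standard deviation $\mathrm{sd}(z):=(z^T\Sigma z)^{1/2}$. Fix a matrix $\Gamma\in\mathbb R^{m\times n}$ of exposures, where $m\ge1$. For example, one row of $\Gamma$ may represent the budget. We consider
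$$\min_{z\in Z}\rho_{\mathfrak A}(f(z)),\qquad Z:=\{z\in\mathbb R^n:(\Gamma z,\mu^Tz)\in\mathcal K,\ \mathrm{sd}(z)\le\bar s\},\tag{2.3}$$
where $\mathcal K\subset\mathbb R^{m+1}$ and $\bar s\in(0,\infty]$ are arbitrary.

**Definition 2.1 (Substitute)** A portfolio $z'$ is a *substitute* for $z$ if $\Gamma z'=\Gamma z$, $\mu^Tz'=\mu^Tz$ and $\mathrm{sd}(z')\le\mathrm{sd}(z)$.

A substitute for a feasible portfolio is feasible. We seek a subspace $S$, chosen without knowledge of $\mathfrak A$, $\mathcal K$ or $\bar s$, that contains a good substitute for every portfolio. A basis of $S$ is a set of *funds*.

### 2.2 Log-concave returns

**Assumption 2.1** The vector $\xi$ has a log-concave density on $\mathbb R^n$.

Under this assumption, $X:=-\Sigma^{-1/2}(\xi-\mu)$ is log-concave and *isotropic*, that is, centred with identity covariance. Write $X_v:=\langle v,X\rangle$. Then
$$f(z)=-\mu^Tz+X_v,\qquad v=\Sigma^{1/2}z,\qquad |v|=\mathrm{sd}(z).\tag{2.4}$$

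We need the following standard facts; see [18, Section 5].

- **(F1)** For orthonormal $y_1,\dots,y_d$, the vector $(X_{y_1},\dots,X_{y_d})$ is isotropic and log-concave.
- **(F2)** For $|y|=1$, the density of $X_y$ is at most $1$. Moreover, $\mathbb P(X_y\ge0)\ge1/e$ and $\mathbb P(|X_y|>s)\le e^{1-s}$.
- **(F3)** In dimension at most three, an isotropic log-concave density satisfies $p(x)\ge c$ for $|x|\le1/9$ and $p(x)\le Ce^{-c|x|}$ everywhere.

If $Y$ has density at most $1$ and $\|Y'-Y\|_2\le s$, then Chebyshev's inequality at the threshold $s^{2/3}$ gives
$$|\mathbb P(Y'>t)-\mathbb P(Y>t)|\le2s^{2/3}.\tag{2.5}$$
We also use the following identity, valid for any event $A$:
$$(Y-t)_+=(Y-t)\mathbf 1_A+|Y-t|\,\mathbf 1_{A\triangle\{Y>t\}}.\tag{2.6}$$

## 3 Construction of screening subspaces

In this section we show that few directions can depend appreciably on a given subspace.

### 3.1 A maximal inequality

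The next proposition collects known properties of stochastic localization. Proofs can be found in Klartag and Lehec [19].

**Proposition 3.1** *Let $Y$ be isotropic and log-concave in $\mathbb R^d$, $d\ge2$, and let $W$ be an independent standard Brownian motion. Let $\mathcal F_t$ be generated by $(sY+W_s)_{s\le t}$, and put $\Lambda_t:=\mathrm{Cov}(Y\mid\mathcal F_t)$.*

*(i) For bounded measurable $g$, the process $\mathbb E[g(Y)\mid\mathcal F_t]$ is a continuous martingale converging to $g(Y)$. Its total quadratic variation is $\int_0^\infty|\mathrm{Cov}(g(Y),Y\mid\mathcal F_t)|^2dt$.*

*(ii) For 1-Lipschitz $g$, $\mathrm{Var}(g(Y)\mid\mathcal F_t)\le1/t$. In particular, $\|\Lambda_t\|_{\rm op}\le1/t$.*

*(iii) $\mathbb P(\|\Lambda_t\|_{\rm op}\ge2)\le e^{-c/t}$ for $0<t\le t_0:=c/\log^2d$.*

**Lemma 3.1** *Let $Y$ be as in Proposition 3.1, and let $\mathcal G$ be a finite set of 1-Lipschitz functions bounded in absolute value by $\sqrt d$. Then*
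$$\mathbb E\max_{g\in\mathcal G}\,[g(Y)-\mathbb Eg(Y)]\le C\log d\,\sqrt{\log|\mathcal G|}.$$

**Proof.** By the Cauchy–Schwarz inequality,
$$|\mathrm{Cov}(g(Y),Y\mid\mathcal F_t)|^2\le\|\Lambda_t\|_{\rm op}\mathrm{Var}(g(Y)\mid\mathcal F_t).$$
Hence, for every $g\in\mathcal G$, the quadratic variation in (i) is at most
$$Q:=\int_0^\infty\|\Lambda_t\|_{\rm op}\min\{d,1/t\}\,dt.$$
For $t\le t_0$, parts (ii) and (iii) give $\mathbb E\|\Lambda_t\|_{\rm op}\le2+t^{-1}e^{-c/t}\le C$. For $t>t_0$, the integrand is at most $t^{-2}$. Thus $\mathbb EQ\le C\log^2d$.

Let $G$ denote the maximum in the lemma. Summing the exponential supermartingale inequalities over $\mathcal G$ gives $\mathbb E\exp(\lambda G-\lambda^2Q/2)\le|\mathcal G|$ for $\lambda>0$. By Jensen's inequality, $\mathbb EG\le\lambda^{-1}\log|\mathcal G|+\lambda\mathbb EQ/2$. It remains to optimize over $\lambda$. ■

### 3.2 Screening

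**Definition 3.1 (Screening)** Let $U\subset V$ be subspaces of $\mathbb R^n$ and let $\delta\in(0,1/2]$. We say that $V$ *$\delta$-screens* $U$ if
$$|\mathbb P(A\cap\{X_y>b\})-\mathbb P(A)\mathbb P(X_y>b)|\le\delta\tag{3.1}$$
for all $y\perp V$, all $b\in\mathbb R$ and all events $A=\{X_u>a,\ X_{u'}>a'\}$ with $u,u'\in U$ and $a,a'\in\mathbb R$.

**Theorem 3.1** *Let $X$ be isotropic and log-concave, $k\ge1$ and $\delta\in(0,1/2]$. Every subspace $U$ of dimension at most $k$ is $\delta$-screened by a subspace of dimension at most $k\,\delta^{-C}\log^3(ek)$.*

The nearly linear dependence on $k$ is what allows the theorem to be iterated. A bound of order $k^2$ would make the dimension grow doubly exponentially in the number of iterations.

**Proof.** Choose unit vectors $y_1,y_2,\dots$ successively, each orthogonal to $U$ and to its predecessors, and each violating (3.1) for some $A_i$ and $b_i$. Suppose the process stops after $N$ steps. Then $V:=U+\mathrm{span}(y_1,\dots,y_N)$ $\delta$-screens $U$. We must bound $N$, and we may assume $N\ge2$.

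Let $\chi_i(s):=\min\{1,(s-b_i)_+/\delta\}$. By (F2), the non-negative variable $\mathbf 1\{X_{y_i}>b_i\}-\chi_i(X_{y_i})$ has mean at most $\delta/2$. Hence there are signs $s_i$ with
$$s_i\,\mathrm{Cov}(\mathbf 1_{A_i},\chi_i(X_{y_i}))\ge\delta/2.$$

The random vector $a(X):=(s_i\mathbf 1_{A_i})_{i\le N}$ is determined by the membership of $\Pi_UX$ in $2N$ half-spaces of $U$. By the usual count for hyperplane arrangements, it takes at most $(2N+1)^k$ values. For each such value $a$, define
$$g_a(x):=\frac{\delta}{\sqrt N}\sum_{i=1}^Na_i\chi_i(x_i),\qquad x\in\mathbb R^N.$$
These functions are 1-Lipschitz and bounded by $\sqrt N$. Apply Lemma 3.1 to $Y=(X_{y_i})_{i\le N}$, and bound the maximum from below by the choice $a=a(X)$. This gives
$$\frac{\delta^2\sqrt N}{2}\le\frac{\delta}{\sqrt N}\sum_{i=1}^Ns_i\,\mathrm{Cov}(\mathbf 1_{A_i},\chi_i(X_{y_i}))\le C\log N\sqrt{k\log(2N+1)}.$$
Thus $N\le Ck\delta^{-4}\log^3(2N+1)$. It follows that $N\le Ck\delta^{-4}\log^3(2k/\delta)$, which implies the stated bound. ■

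Screening also controls low-order moments.

**Lemma 3.2** *Let $V$ $\delta$-screen $U$, and let $A=\{X_u>a\}$ with $u\in U$. Let $u'\in U$ and $y,y'\in V^\perp$ have norm at most one, with $y\perp y'$. Then*
$$|\mathbb E[\mathbf 1_AX_y]|+|\mathbb E[\mathbf 1_AX_{u'}X_y]|+|\mathbb E[\mathbf 1_AX_{y'}X_y]|\le C\sqrt\delta.$$

**Proof.** By homogeneity we may take $u',y,y'$ to be unit vectors. Write
$$X_y=\int_0^\infty\big(\mathbf 1\{X_y>b\}-\mathbf 1\{X_{-y}>b\}\big)\,db,$$
and expand $X_{u'}$ in the same way with variable $s$. By (3.1) and (F2), the indicators of $A\cap\{X_{\pm u'}>s\}$ and $\{X_{\pm y}>b\}$ have covariance of absolute value at most
$$\min\{\delta,e^{1-s},e^{1-b}\}\le\sqrt\delta\,e^{(2-s-b)/4}.$$
Since $\mathbb EX_y=0$, integration over $s$ and $b$ bounds the second term.

The same argument without $s$ bounds the first term. With the weight $2b$, it also gives $|\mathrm{Cov}(\mathbf 1_A,X_y^2)|\le C\sqrt\delta$. For the third term, apply this last bound to the unit vectors $y_\pm=(y\pm y')/\sqrt2$ and use $2X_yX_{y'}=X_{y_+}^2-X_{y_-}^2$. ■

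## 4 Error bound

We now study what happens when the component of a portfolio outside a screening subspace is removed. Put
$$J_t(v):=\mathbb E(X_v-t)_+.$$
For a unit vector $v$, we call a threshold $t$ *central* if $\mathbb P(X_v>t)\in[\alpha,1-\alpha]$.

### 4.1 Estimates in dimensions two and three

**Lemma 4.1** *Let $p$ be an isotropic log-concave density in dimension two or three, and let the hyperplane $H$ leave mass at least $\alpha/4$ on each side. Then there is $x_0\in H$ with $|x_0|\le\alpha^{-C}$ such that $p\ge\alpha^C$ on the ball of radius $\alpha^C$ centred at $x_0$.*

**Proof.** We may assume $H=\{x_1=t\}$ with $t\ge0$. By (F2) and Chebyshev's inequality, the set $\{x_1>t+\alpha/8,\ |x|\le7/\sqrt\alpha\}$ has mass at least $\alpha/16$. It therefore contains a point $x$ with $p(x)\ge c\alpha^{5/2}$.

Put $\lambda=t/x_1$, so that $1-\lambda\ge c\alpha^{3/2}$. By (F3) and log-concavity, $p\ge c\alpha^{5/2}$ on the convex hull of $x$ and the ball $\{|y|\le1/9\}$. This hull contains the ball of radius $(1-\lambda)/9$ centred at $x_0:=\lambda x\in H$. ■

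**Lemma 4.2** *Let $|v|=1$, let $t$ be central, and let $A=\{X_w>a\}$ for some $w\in\mathbb R^n$ and $a\in\mathbb R$. If $d$ is the distance from $v$ to $\mathrm{span}(w)$, then*
$$\mathbb E\big[|X_v-t|\,\mathbf 1_{A\triangle\{X_v>t\}}\big]\ge\alpha^Cd^2.$$

**Proof.** Let $p_0$ be the probability of the symmetric difference. We claim that $p_0\ge\alpha^Cd$. This is clear if $d=0$ or $w=0$.

Otherwise, project onto the plane spanned by $v$ and $w$, and apply Lemma 4.1 to the line $\langle v,x\rangle=t$. If $\langle w,x_0\rangle\ge a$, the symmetric difference contains the sector
$$\{x:\langle w,x-x_0\rangle>0>\langle v,x-x_0\rangle\}.$$
If $\langle w,x_0\rangle<a$, it contains the opposite sector. The opening of each sector is the angle between $v$ and $w$, which is at least $d$. Intersecting with the disc of Lemma 4.1 proves the claim.

By (F2), $\mathbb P(|X_v-t|\le p_0/4)\le p_0/2$. The expectation is therefore at least $p_0^2/8$. ■

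The next lemma is a second-order expansion that requires no smoothness of the density.

**Lemma 4.3** *Let $(Y_1,Y_2,Y_3)$ be isotropic and log-concave. Suppose that $\mathbb P(Y_1>a)\in[\alpha/2,1-\alpha/2]$ and $0\le s\le\alpha^2/100$. Then*
$$\Big|\mathbb E[Y_3\mathbf 1\{Y_1+sY_2>a\}]-\mathbb E[Y_3\mathbf 1\{Y_1>a\}]-\mathbb E[Y_2Y_3\mathbf 1\{a<Y_1\le a+s\}]\Big|\le\alpha^{-C}s^2.$$

**Proof.** Replace $Y$ by $\sqrt{1-\eta^2}\,Y+\eta G$, where $G$ is an independent standard normal vector. All three expectations converge as $\eta\downarrow0$. We may thus assume that the density $p$ is smooth and positive, and that $\{x_1=a\}$ leaves mass at least $0.4\alpha$ on each side.

Let $\omega(x):=(1+|x|^2)^2$. We first show that
$$\int_H\omega\,|\nabla p|\le\alpha^{-C}\tag{4.1}$$
for every plane $H$ that leaves mass at least $\alpha/4$ on each side.

Let $x_0$ and $r_0$ be the centre and radius of the ball in Lemma 4.1. For $y$ in this ball and any $x$, concavity and (F3) give
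$$\langle\nabla\log p(x),y-x\rangle\ge\log p(y)-\log p(x)\ge-\ell,\qquad\ell:=C\log(1/\alpha).$$
Minimizing the left side over $y$ yields
$$r_0|\nabla p(x)|\le\ell\,p(x)-\langle\nabla p(x),x-x_0\rangle.$$
On $H$, the field $x-x_0$ is tangent to $H$. Multiply by $\omega$ and integrate by parts over a disc in $H$ centred at $x_0$. The boundary term is non-positive. Letting the disc grow, we obtain
$$r_0\int_H\omega|\nabla p|\le\int_Hp\,\big[\ell\omega+\mathrm{div}_H(\omega\,(x-x_0))\big]\le C(\ell+1+|x_0|)\int_H\omega p.$$
The last integral is bounded by (F3), which proves (4.1).

The expression to be estimated in the lemma equals
$$s\int_0^1\!\!\iint x_2x_3\big[p(a-\tau sx_2,x_2,x_3)-p(a+\tau s,x_2,x_3)\big]\,dx_2\,dx_3\,d\tau.$$
Write the bracket as an integral of $\partial_1p$ and use $|x_2x_3(1+x_2)|\le\omega(x)$. The expression is then bounded in absolute value by $s^2\sup_H\int_H\omega|\nabla p|$, where $H$ ranges over the planes
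$$\{x:\ x_1+\tau s((1-\lambda)x_2-\lambda)=a\},\qquad\tau,\lambda\in[0,1].$$
By (2.5), each of these planes leaves mass at least $0.4\alpha-2s^{2/3}\ge\alpha/4$ on each side. Hence (4.1) applies. ■

### 4.2 Error bound on a single truncation

A portfolio splits into a part in $U$, a buffer part in $V\cap U^\perp$ and a remainder. The remainder is almost independent of the first part, but it may depend strongly on the buffer. The next lemma shows that this dependence cannot offset the added risk when the buffer is small.

**Lemma 4.4** *There is an absolute constant $C_0$ with the following property. Let $V$ $\delta$-screen $U$, let $|v|=1$, and write $v=w+h+r$ with $w=\Pi_Uv$ and $w+h=\Pi_Vv$. If $|h|\le|r|/(C_0\log(1/\delta))$, then for every central $t$,*
$$J_t(v)-J_t(\Pi_Vv)\ge\alpha^{C_0}|r|^2-C_0\sqrt\delta.$$

**Proof.** We may assume $r\ne0$. Put $A=\{X_w>t\}$ and define the random convex function
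$$\Delta(x):=(X_w+x-t)_+-(X_w+x-t)\mathbf 1_A.$$
Then $0\le\Delta(x)\le|x|$. For $x\ge0$,
$$\Delta(x)=\int_0^x\mathbf 1\{t-s<X_w\le t\}\,ds,\qquad\Delta(-x)=\int_0^x\mathbf 1\{t<X_w\le t+s\}\,ds.\tag{4.2}$$
Let $R(x):=\mathbb E[\Delta(x)+\Delta(-x)]$ and $a:=|r|/160$. Since $R$ is convex and $R(0)=0$, we have $R(8a)\ge8R(a)$.

By (F2), $\mathbb P(\pm X_r>2s)\ge1/e-1/10>1/4$ for $0\le s\le8a$. Apply (3.1) to the events in (4.2) and integrate over $s\in[0,8a]$. This gives
$$\mathbb E\Delta(X_r/2)\ge\tfrac14R(8a)-16a\delta\ge2R(a)-\delta.$$
For $C_0$ large, the assumption on $h$ and (F2) give $\mathbb E[|X_h|\mathbf 1\{|X_h|>a\}]\le\delta$. Hence
$$\mathbb E\Delta(\pm X_h)\le R(a)+\delta.$$
By convexity, $\Delta(X_h+X_r)\ge2\Delta(X_r/2)-\Delta(-X_h)$. Therefore $\mathbb E\Delta(X_h+X_r)\ge3R(a)-3\delta$, and so
$$\mathbb E\Delta(X_h)\le\tfrac13\mathbb E\Delta(X_h+X_r)+2\delta.$$
Together with Lemma 3.2, this yields
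$$\begin{aligned}J_t(v)-J_t(w+h)&=\mathbb E\Delta(X_h+X_r)-\mathbb E\Delta(X_h)+\mathbb E[X_r\mathbf 1_A]\\&\ge\tfrac23\mathbb E\Delta(X_h+X_r)-C\sqrt\delta.\end{aligned}$$
Finally, (2.6) and Lemma 4.2 give $\mathbb E\Delta(X_h+X_r)\ge\alpha^C|h+r|^2\ge\alpha^C|r|^2$. ■

When the portfolio is already close to $U$, two buffers give a much stronger conclusion.

**Lemma 4.5** *The following holds after enlarging $C_0$. Let $0<\theta\le\alpha^2/200$. Let $V$ $\theta^4$-screen $U$, and let $V'$ $\theta^4$-screen $V$. Suppose that $|v|=1$ and $|v-\Pi_Uv|\le\theta$, and put $r=v-\Pi_{V'}v$. Then for every central $t$,*
$$J_t(v)-J_t(\Pi_{V'}v)\ge|r|\,\big(\alpha^{C_0}|r|-\alpha^{-C_0}\theta^2\big).$$

**Proof.** Assume $r\ne0$ and write $v=w+h+r$ with $w=\Pi_Uv$. Identity (2.6) and Lemma 4.2, applied with the event $\{X_{w+h}>t\}$, give
$$J_t(v)-J_t(w+h)\ge\alpha^C|r|^2+\mathbb E[X_r\mathbf 1\{X_{w+h}>t\}].$$
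It suffices to bound the last term in absolute value by $\alpha^{-C}\theta^2|r|$. If $h=0$, this follows from Lemma 3.2.

Otherwise, set
$$(Y_1,Y_2,Y_3)=(X_w/|w|,\ X_h/|h|,\ X_r/|r|),\qquad a=t/|w|,\qquad s=|h|/|w|\le2\theta.$$
By (2.5), $\mathbb P(Y_1>a)=\mathbb P(X_w>t)\in[\alpha/2,1-\alpha/2]$. Lemma 4.3 therefore reduces the task to showing that
$$|\mathbb E[\mathbf 1_AY_3]|+|\mathbb E[\mathbf 1_AY_2Y_3]|\le C\theta^2$$
for all events $A=\{Y_1>a'\}$.

Write $h/|h|=h_1+h_2$ with $h_1\in V$ and $h_2\in V'\cap V^\perp$. Lemma 3.2 for the pair $(V,V')$ bounds $\mathbb E[\mathbf 1_AY_3]$ and $\mathbb E[\mathbf 1_AX_{h_1}Y_3]$. The vectors $h_2$ and $r$ are orthogonal to each other and to $V$. Thus Lemma 3.2 for the pair $(U,V)$ bounds $\mathbb E[\mathbf 1_AX_{h_2}Y_3]$. Each bound is $C\theta^2$. ■

### 4.3 Error bound on the portfolios

**Theorem 4.1 (Approximate fund separation)** *Let Assumption 2.1 hold, $\alpha\in(0,1/4]$ and $\varepsilon\in(0,1/2]$. There is a subspace $S\subset\mathbb R^n$, depending only on $\Gamma$, $\alpha$, $\varepsilon$ and the law of $\xi$, with*
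$$\dim S\le m^2\exp\big(C\log^4(1/\alpha)\big)\,\varepsilon^{-C},\tag{4.3}$$
*such that every $z\in\mathbb R^n$ has a substitute $z'\in S$ satisfying at least one of the following:*

*(a) $\mathrm{sd}(z-z')\le\varepsilon\,\mathrm{sd}(z)$;*

*(b) $\mathrm{CVaR}_\beta(f(z'))<\mathrm{CVaR}_\beta(f(z))$ for all $\beta\in[\alpha,1-\alpha]$.*

Neither the funds nor the substitute depends on a risk spectrum. For the step-like model of [5] with $M\ge3$ evenly spaced breakpoints, we may take $\alpha=1/(M+1)$. The bound is then quasi-polynomial in $M$, and the exponent of $1/\varepsilon$ does not depend on $M$.

**Proof.** We work in the coordinates $v=\Sigma^{1/2}z$ of (2.4). Let $U_0$ be spanned by $\Sigma^{-1/2}\mu$ and the columns of $\Sigma^{-1/2}\Gamma^T$. Orthogonal projection onto any subspace containing $U_0$ produces a substitute.

*Step 1: the subspaces.* Let $C_0\ge2$ be valid in Lemmas 4.4 and 4.5. Define
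$$\theta_0:=\alpha^{4C_0+6},\qquad\delta_*:=(\alpha^{C_0}\theta_0^2/C_0)^2,\qquad\kappa:=C_0\log(1/\delta_*),\qquad D:=\lceil4\kappa^2\log(1/\theta_0)\rceil.$$
Put $\theta_{i+1}:=\theta_i^{3/2}$, let $I$ be the first index with $\theta_I\le\varepsilon$, and set $K:=D+2I$.

Using Theorem 3.1, construct $U_0\subset U_1\subset\dots\subset U_K$ so that $U_{j+1}$ $\delta_j$-screens $U_j$, where
$$\delta_j=\delta_*\quad(0\le j<D),\qquad\delta_{D+2i}=\delta_{D+2i+1}=\theta_i^4\quad(0\le i<I).$$
Let $S:=\Sigma^{-1/2}U_K$.

*Step 2: the alternative.* The case $z=0$ is trivial, so by homogeneity assume $|v|=1$. Put $r_j:=|v-\Pi_{U_j}v|$.

Suppose that for some $j$ we have $J_t(\Pi_{U_j}v)<J_t(v)$ for all central $t$. Taking $t$ to be the $\beta$-quantile of $X_v$ in (2.1) gives (b). Assume from now on that there is no such $j$.

We claim that $r_D\le\theta_0$. Otherwise $r_{j+1}>\theta_0$ for every $j<D$. The lower bound in Lemma 4.4 for the pair $(U_j,U_{j+1})$ is then positive, so the hypothesis on the buffer must fail. This means
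$$r_j^2-r_{j+1}^2>\kappa^{-2}r_{j+1}^2.$$
Hence $r_D^2\le(1+\kappa^{-2})^{-D}\le e^{-D/(2\kappa^2)}\le\theta_0^2$, a contradiction.

Next suppose $r_{D+2i}\le\theta_i$ with $i<I$. We have $\theta_i\le\alpha^2/200$ and $\alpha^{C_0}\theta_i^{3/2}\ge\alpha^{-C_0}\theta_i^2$. If $r_{D+2i+2}>\theta_{i+1}$, the lower bound in Lemma 4.5 would be positive, which we have excluded. By induction, $r_K\le\theta_I\le\varepsilon$. Thus $\Pi_{U_K}v$ gives (a).

*Step 3: the dimension.* Let $\Theta:=\log^4(1/\alpha)+\log(1/\varepsilon)$. We have $D\le C\log^3(1/\alpha)$ and $\log(1/\delta_*)\le C\log(1/\alpha)$. The numbers $\log(1/\theta_i)$, $i<I$, grow geometrically and are less than $\log(1/\varepsilon)$. Therefore
$$\sum_{j<K}\log(1/\delta_j)\le C\Theta,\qquad K\le C\Theta^{3/4}.$$
By Theorem 3.1, $\dim U_j\le k_j$, where $k_0=m+1$ and $k_{j+1}=k_j\delta_j^{-C}\log^3(ek_j)$. Thus $\lambda:=\log(ek_K)$ satisfies
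$$\lambda\le\log(m+1)+C\Theta+3K\log\lambda.$$
Since $3K\log\lambda\le\lambda/2+3K\log(6K)\le\lambda/2+C\Theta$, we obtain $\lambda\le2\log(m+1)+C\Theta$. This proves (4.3). ■

### 4.4 Error bound on the optimal value

Let $\mathcal D_{\mathfrak A}(z):=\rho_{\mathfrak A}(f(z))-\mathbb Ef(z)$ be the excess of risk over expected loss.

**Theorem 4.2** *Let Assumption 2.1 hold and $\varepsilon\in(0,1/2]$.*

*(i) For $\alpha\in(0,1/4]$, there is a subspace $S$ satisfying (4.3) in which every $z$ has a substitute $z'$ with*
$$\mathcal D_{\mathfrak A}(z')\le(1+\varepsilon)\mathcal D_{\mathfrak A}(z)\qquad\text{for all }\mathfrak A\subset\mathfrak S_\alpha.$$
*If $\mathfrak A\subset\mathfrak S_\alpha$ contains a non-constant spectrum, then every optimal solution $z^*$ of (2.3) has a substitute $z'\in S$ with $\mathrm{sd}(z^*-z')\le\varepsilon\,\mathrm{sd}(z^*)$.*

*(ii) For $q>1$ and $L\ge1$, there is a subspace $S$ of dimension at most $m^2\exp(C_q\log^4(L/\varepsilon))$ in which every $z$ has a substitute $z'$ with*
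$$\rho_{\mathfrak A}(f(z'))\le\rho_{\mathfrak A}(f(z))+\varepsilon\,\mathrm{sd}(z)\qquad\text{for all }\mathfrak A\subset\{\sigma\in\mathfrak S:\|\sigma\|_q\le L\}.$$
*The constant $C_q$ depends only on $q$.*

In particular, if $z^*$ solves (2.3), then restricting the problem to $Z\cap S$ raises its value by at most $\varepsilon\mathcal D_{\mathfrak A}(z^*)$ in case (i), and by at most $\varepsilon\,\mathrm{sd}(z^*)$ in case (ii).

**Proof.** We may assume $\mathrm{sd}(z)=1$. Let $Y$ and $Y'$ be the centred losses of $z$ and of its substitute in Theorem 4.1.

*Part (i).* Apply Theorem 4.1 with accuracy $\alpha\varepsilon/8$, which changes only the constant in (4.3). The function $\beta\mapsto T_\beta(Y)$ is concave and vanishes at $0$ and $1$. Its maximum is $\mathbb EY_+$, which is at least $1/8$ by (F2). Hence $T_\beta(Y)\ge\alpha/8$ on $[\alpha,1-\alpha]$.

In case (a), on this interval,
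$$T_\beta(Y')\le T_\beta(Y)+\mathbb E|Y-Y'|\le(1+\varepsilon)T_\beta(Y).$$
In case (b), continuity in $\beta$ gives $T_\beta(Y')\le(1-\eta)T_\beta(Y)$ on the same interval, for some $\eta>0$. Integrating by (2.2) and taking the supremum over $\mathfrak A$ proves the first claim.

If $\mathfrak A$ contains a non-constant spectrum, then $0<\mathcal D_{\mathfrak A}(z)<\infty$. Case (b) would strictly lower the objective, so it cannot occur at an optimal solution.

*Part (ii).* Let $\tilde\sigma(t):=\sigma(\min\{\max\{t,\alpha\},1-\alpha\})$ and let $p$ be the conjugate exponent of $q$. We have $|\sigma-\tilde\sigma|\le2$ on $[0,\alpha]$ and $|\sigma-\tilde\sigma|\le\sigma$ on $[1-\alpha,1)$, and the two functions agree elsewhere. Hölder's inequality and (F2) give
$$\Big|\int_0^1(\sigma-\tilde\sigma)F_Y^{\leftarrow}\Big|\le2\sqrt\alpha+L\alpha^{1/(2p)}\|Y\|_{2p}\le C_qL\alpha^{1/(2p)},$$
and the same holds for $Y'$. Choose $\alpha$ so that this bound is at most $\varepsilon/4$ and $\log(1/\alpha)\le C_q\log(L/\varepsilon)$.

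Apply Theorem 4.1 with this $\alpha$ and accuracy $\alpha\varepsilon/2$. In both cases, $T_\beta(Y')\le T_\beta(Y)+\alpha\varepsilon/2$ on $[\alpha,1-\alpha]$. The measure $d\tilde\sigma$ has mass at most $\sigma(1-\alpha)\le1/\alpha$. Hence (2.2) gives $M_\sigma(Y')\le M_\sigma(Y)+\varepsilon$. ■

**Remark 4.1** (i) *Expected utility.* The spectra $\beta+\mathbf 1_{[\beta,1)}$ are bounded by $2$. Part (ii) with $q=L=2$ therefore gives $T_\beta(f(z'))\le T_\beta(f(z))+\varepsilon\,\mathrm{sd}(z)$ for all $\beta$. Since $\mathbb E(Y-t)_+=\max_\beta\{T_\beta(Y)-(1-\beta)t\}$, we obtain
$$\mathbb E(f(z')-t)_+\le\mathbb E(f(z)-t)_++\varepsilon\,\mathrm{sd}(z)\qquad\text{for all }t.\tag{4.4}$$
Integrating in $t$ shows that the same funds serve all non-decreasing, concave, 1-Lipschitz utilities, with the same error.

(ii) *Heavy tails.* Suppose instead that $\xi=B\zeta+\tau\eta$, where $\eta$ has a log-concave density and $B$ is a fixed matrix. Let the factor vector $\zeta$ and the scale $\tau\ge0$ be integrable and jointly independent of $\eta$. Apply (4.4) to $\eta$, with the columns of $B$ added to the exposures. Conditioning on $(\zeta,\tau)$ gives (4.4) for $\xi$, with error $\varepsilon\,\mathbb E[\tau]\,\mathrm{Var}(z^T\eta)^{1/2}$.

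## 5 Lower bounds on the number of funds

In this section the only exposure is the budget, and all portfolios are fully invested. Both lower bounds use one perturbation of the normal law, in which each coordinate hedges a different CVaR level.

**Lemma 5.1** *For every $M\ge1$ there are an isotropic log-concave vector $(X_0,\dots,X_M)$, levels $\beta_1,\dots,\beta_M\in[0.5,0.85]$ and a number $\gamma=c_1M^{-3}$, with $c_1>0$ absolute, such that*
$$\Psi_j(y):=T_{\beta_j}\Big(X_0+\sum_{i=1}^My_iX_i\Big)-T_{\beta_j}(X_0)$$
*satisfies*
$$-\gamma y_j+c\min\{|y|,|y|^2\}\le\Psi_j(y)\le-\gamma y_j+2|y|^2\qquad\text{for all }y\in\mathbb R^M.\tag{5.1}$$

**Proof.** Fix a smooth function $b$ with compact support in $(0,1)$ and a point $s_*$ with $b'(s_*)>0$. Let $\varphi$ be the standard normal density, and define
$$p(x):=(1+h(x))\prod_{i=0}^M\varphi(x_i),\qquad h(x):=\frac{c_2}{M^2}\sum_{i=1}^M\frac{b''(Mx_0-i+1)}{\varphi(x_0)}\sin x_i.$$
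The summands have disjoint supports, all within $0<x_0<1$. For a small absolute constant $c_2>0$, we therefore have $|h|\le1/2$ and $\|\nabla^2h\|_{\rm op}\le1/4$. It follows that $-\nabla^2\log p\succeq I/2$.

Since $\int b''=\int sb''(s)\,ds=0$ and the sine is odd, $h$ is orthogonal under the normal law to all polynomials of degree at most two. Thus $p$ is an isotropic probability density. The marginal $X_0$ is standard normal.

Let $t_j:=(j-1+s_*)/M\in(0,1)$, $A:=\{X_0>t_j\}$ and $\beta_j:=1-\mathbb P(A)$. For $i\ge1$, direct integration gives
$$\mathbb E[X_i\mathbf 1_A]=-c_2e^{-1/2}M^{-3}\,b'(Mt_j-i+1)=-\gamma\,\mathbf 1\{i=j\},$$
where $\gamma:=c_2e^{-1/2}b'(s_*)M^{-3}$.

Write $R=\sum_{i\ge1}y_iX_i$ and $Y=X_0+R$. By (2.1) and (2.6),
$$\Psi_j(y)=-\gamma y_j+\min_t\mathbb E\big[|Y-t|\,\mathbf 1_{A\triangle\{Y>t\}}\big].$$
At the minimizing $t$, Lemma 4.2 with $\alpha=0.15$ bounds the expectation from below by $c|y|^2/\sqrt{1+|y|^2}$.

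At $t=t_j$, the expectation is at most $\mathbb E[|R|\mathbf 1\{|X_0-t_j|\le|R|\}]$. The density $p$ is at most twice the normal density, under which $R$ and $X_0$ are independent. This bounds the expectation by $2|y|^2$. ■

### 5.1 Short sales allowed

**Theorem 5.1** *For every sufficiently small $\varepsilon>0$ there is a market satisfying Assumption 2.1 with the following property. For every subspace $S$ with $\dim S\le c\varepsilon^{-1/6}$, there are $\beta\in[0.5,0.85]$ and a fully invested portfolio $z$ with $\mathrm{sd}(z)\le2$ such that*
$$\mathrm{CVaR}_\beta(f(z'))\ge\mathrm{CVaR}_\beta(f(z))+\varepsilon$$
*for every fully invested $z'\in S$.*

For fixed $m$ and $\alpha\le0.15$, the worst-case number of funds thus lies between two fixed powers of $1/\varepsilon$. We do not determine the optimal exponent. We also leave open whether the dependence on $1/\alpha$ in (4.3) can be made polynomial.

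**Proof.** Take assets with losses $X_0,\ X_0+X_1,\dots,X_0+X_M$, where $M$ is large. A fully invested portfolio has loss $X_0+\sum_iy_iX_i$, where $y$ consists of its last $M$ weights. For portfolios in $S$, the vector $y$ lies in a subspace $S'$ of dimension at most $k:=\dim S$.

Let $e_1,\dots,e_M$ be the standard basis. Since $\sum_j|\Pi_{S'}e_j|^2\le k$, there is an index $j$ such that $y_j\le\sqrt{k/M}\,|y|$ on $S'$. For $k\le M$, (5.1) then gives $\Psi_j\ge-C\gamma^2k/M$ on $S'$. On the other hand, $\Psi_j(\gamma e_j/4)\le-\gamma^2/8$.

If $k\le cM$, the gap is at least $\gamma^2/16$. Dividing by $1-\beta_j$ only increases it. Choosing $M=\lfloor c\varepsilon^{-1/6}\rfloor$ completes the proof. ■

### 5.2 Short sales forbidden

**Theorem 5.2** *For every sufficiently small $\varepsilon>0$ there is a market with $n\ge\exp(c\varepsilon^{-1/7})$ assets, each of standard deviation at most $2$, that satisfies Assumption 2.1 and has the following property. Let $Z_+$ be the simplex of long-only portfolios. If a subspace $S$ contains an $\varepsilon$-optimal solution of $\min_{z\in Z_+}M_\sigma(f(z))$ for every step-like $\sigma\in\mathfrak S_{0.15}$, then $S=\mathbb R^n$.*

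**Proof.** Let $M$ be large and even. By the Gilbert–Varshamov argument, there is a family $\mathcal I$ of at least $e^{cM}$ subsets of $\{1,\dots,M\}$, each of size $M/2$, with pairwise intersections of size at most $3M/8$.

Put $\tau:=\gamma/(64M)$ and $\tau':=\gamma\tau/256$. For each $I\in\mathcal I$, introduce an asset with loss
$$X_0+\tau\sum_{j\in I}X_j+\tau'G_I,$$
where the $G_I$ are standard normal variables, independent of each other and of $X$. These losses have a joint log-concave density.

Consider the spectra
$$\sigma_I:=a_I+\frac1M\sum_{j\in I}\mathbf 1_{[\beta_j,1)},$$
where $a_I\in(0,1]$ normalizes the integral. Since $\sigma_I\le2$, the normal noise changes the risk of a long-only portfolio by at most $2\tau'$. By (2.2) and (5.1), every $z\in Z_+$ satisfies
$$M_{\sigma_I}(f(z))-M_{\sigma_I}(X_0)\ge-\frac{\gamma\tau}{M}\sum_{J\in\mathcal I}z_J|I\cap J|-2\tau'\ge-\frac{\gamma\tau}2+\frac{\gamma\tau}{8}(1-z_I)-2\tau'.$$
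For asset $I$ alone, the left side is at most $-\gamma\tau/2+\tau^2M+2\tau'$. Hence a portfolio with $z_I\le1/2$ is suboptimal for $\sigma_I$ by at least
$$\gamma\tau/16-\tau^2M-4\tau'=\gamma\tau/32=cM^{-7}.$$

Choose $M$ of order $\varepsilon^{-1/7}$ so that this exceeds $\varepsilon$. Then $S$ contains, for every $I$, a probability vector with $z_I>1/2$. These vectors are the rows of a strictly diagonally dominant matrix, so they span $\mathbb R^n$. ■
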